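\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\M}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tr}{\mathsf T}
\newcommand{\I}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\tls}{\mathit{tls}}
\newcommand{\iv}{\mathit{iv}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{Lower bounds in a multivariate errors-in-variables model $AX=B$ and zeros of the characteristic function of the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
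\maketitle

\begin{abstract}
We ask how far the total least squares (TLS) estimator can be improved in the functional model $AX\approx B$ with $m$ rows. The rows of errors are i.i.d., with an unknown centered law that has a scalar covariance matrix and $p$ moments. Risks are taken uniformly over small Wasserstein neighborhoods of an error law and of a nondegenerate design law (the distribution of the true input rows). The answer depends on the zeros of the characteristic function of the design law. Suppose that small perturbations can remove these zeros, as they always can for one regressor and for product designs. Then for $2<p<4$ no estimator is faster than the TLS rate $m^{-(1-2/p)}$, except in the case of a single regressor with nonzero mean. For $p=4$, under a nonsingularity condition, we find the exact local minimax risk at such designs. With two or more regressors, however, an instrumental variable estimator has the rate $m^{-1/2}$ for $2<p<4$ on an open dense set of design laws, provided that the characteristic function of the input errors does not vanish. For normal errors, we give two designs with the same first two moments such that TLS is locally minimax at one and loses an arbitrarily large factor in variance at the other.
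\end{abstract}

\section{Introduction}

Total least squares (TLS) is the standard method for an overdetermined system $AX\approx B$ in which both matrices carry uncorrelated errors of the same variance \cite{vhv}. Let $A$ have $m$ rows and $n$ columns. Kukush and Tsaregorodtsev \cite{kt} proved that the TLS estimator is asymptotically normal at the rate $m^{-1/2}$. They require error moments of order greater than four, but no independence of the errors within a row. The true input rows enter their limit law only through the first two moments. Earlier normality results are due to Gleser \cite{gle} and Gallo \cite{gal}, and consistency under fewer moments is studied in \cite{kvh,shk}. Can another estimator keep the rate $m^{-1/2}$ with fewer than four moments? Can it have a smaller limit covariance?

When the errors are known to be normal, Nussbaum \cite{nus} proved an asymptotic minimax property of TLS, and Bickel and Ritov \cite{br} showed how to gain from the shape of the distribution of a random scalar regressor. For an unknown error law, methods based on characteristic functions use independence between error components \cite{bm,gll} or symmetry of the errors \cite{nbp}. The general model of \cite{kt} has none of these properties. One might therefore expect only the first two moments of the data to be informative, so that Chamberlain's bound for moment restrictions \cite{cha} would give the answer.

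We show that this expectation is right for $n=1$ and generically wrong for $n\ge2$. Call the distribution of the true input rows the design law. We prove local lower bounds, for the rate and for the covariance, at every nondegenerate design law whose characteristic function can be freed of zeros by a small perturbation. For $n=1$ this is no restriction on the design. The rate bound excludes only a single regressor with nonzero mean, and the covariance bound needs a mild nonsingularity condition. For $n\ge2$, an open dense set of design laws has zeros that survive all small perturbations. These zeros supply instruments. If the characteristic function of the input errors does not vanish, the instruments give the rate $m^{-1/2}$ without fourth moments. At a normal error law they also break the covariance bound.

The topological fact behind the difference is known. Laws with zero-free characteristic function are weakly dense on the line \cite{lps}. Kutlu \cite{kut} showed, by means of the uniform law on the vertices of a triangle, that they are not dense in higher dimensions. Our main example is an affine image of that law. Known zeros of a source characteristic function have been used for estimation in independent component analysis \cite{xia}. What we add is the link between the stability of the zeros and the minimax risk in the model of \cite{kt}.

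Section~\ref{s:2} introduces the local risks, the two classes of designs, and the estimators. The bounds and the example are stated in Section~\ref{s:3}. Section~\ref{s:4} lists what remains open, and the Appendix contains the proofs.

Vectors are columns, $\|\cdot\|$ is the Euclidean or the operator norm, and $\vc$ stacks the columns of a matrix. The transpose $\tr$ involves no complex conjugation. A bar denotes the average over the rows $i=1,\dots,m$. For a law or an integrable function $Q$ we put $\varphi_Q(t)=\int e^{\ii t^{\tr}z}Q(dz)$, and we identify a density with its law. The Wasserstein distance of order $p$ is $\W_p$. Constants $C$ may change from line to line and never depend on $m$.

\section{Model, designs, and estimators}\label{s:2}

\subsection{The model and local risks}

We observe $A=A_0+\tilde A$ and $B=A_0X+\tilde B$. The matrix $A_0\in\R^{m\times n}$ is nonrandom and unknown, and $X\in\R^{n\times d}$ is to be estimated. Put $k=n+d$. In terms of the rows $z_i^{\tr}=[a_i^{\tr},b_i^{\tr}]$ of $[A,B]$, the model reads
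\begin{equation}
z_i=M_Xa_{0i}+\tilde z_i,\qquad M_X=\begin{bmatrix}\I_n\\ X^{\tr}\end{bmatrix},\qquad
\tilde z_i=\begin{bmatrix}\tilde a_i\\ \tilde b_i\end{bmatrix}.
\end{equation}
Fix $p\in(2,4]$. The following condition is in force throughout.
\begin{itemize}
\item[(i)] The vectors $\tilde z_i$ are i.i.d. Their law $F$ belongs to the class $\mathcal F_p$ of laws with zero mean, finite $p$th moments, and covariance matrix $\sigma^2\I_k$ for some $\sigma^2>0$.
\end{itemize}
Let $G_m$ be the empirical law of $a_{01},\dots,a_{0m}$. For a law $G$ on $\R^n$ with finite second moments, let $\mu_G$ be its mean, $V_G=\int xx^{\tr}dG$, and $\Lambda_G=V_G-\mu_G\mu_G^{\tr}$. The laws with nonsingular $\Lambda_G$ form the space $\mathcal G$, with metric $\W_2$.

A \emph{center} is a triple $\theta_0=(X_0,G_0,F_0)\in\R^{n\times d}\times\mathcal G\times\mathcal F_p$. The moments of $G_0$ are written $\mu$, $V$, $\Lambda$; the first two are $\mu_a$ and $V_A$ of \cite{kt}. The neighborhood $\Theta_m(\delta)$ consists of all $(X,A_0,F)$ with $F\in\mathcal F_p$ and
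\[
\|X-X_0\|<\delta,\qquad \W_2(G_m,G_0)<\delta,\qquad \W_p(F,F_0)<\delta .
\]
We write $\theta_m\to\theta_0$ if $\theta_m\in\Theta_m(\delta_m)$ with $\delta_m\to0$. In that case $X_m$ and $F_m$ denote the components of $\theta_m$.

\begin{defin}
An estimator $\hat X$ \emph{attains the rate} $\epsilon_m$ at $\theta_0$ if, for some $\delta>0$, $\hat X-X=O_P(\epsilon_m)$ uniformly over $\Theta_m(\delta)$. It \emph{attains the covariance} $S$ at $\theta_0$ if $\sqrt m\vc(\hat X-X_m)$ converges in distribution to $N(0,S)$ along every sequence $\theta_m\to\theta_0$.
\end{defin}

By a loss we mean a bounded continuous function $\ell\ge0$ on $\R^{nd}$ whose sublevel sets are convex and symmetric about the origin. The local minimax risk is
\[
\mathcal R(\ell)=\lim_{\delta\to0}\liminf_{m\to\infty}\inf_{\hat X}\sup_{\Theta_m(\delta)}\M\ell\bigl(\sqrt m\vc(\hat X-X)\bigr).
\]
Infima are over all estimators, including those that depend on the center. If some estimator attains the covariance $S$, then a choice of nearly worst $\theta_m\to\theta_0$ shows that $\mathcal R(\ell)\le\M\ell(N(0,S))$.

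\subsection{Two classes of design laws}

A zero $s$ of a $C^1$ function $\varphi\colon\R^n\to\mathbb C$ is called \emph{simple} if $\re\nabla\varphi(s)$ and $\im\nabla\varphi(s)$ are linearly independent. This requires $n\ge2$.

\begin{defin}
A law $G\in\mathcal G$ has \emph{removable zeros} if, for each $R$, it is a $\W_2$-limit of laws whose characteristic functions do not vanish on $\{\|s\|\le R\}$. It has \emph{spanning zeros} if $\varphi_G$ has simple zeros $s_1,\dots,s_n$ at which the gradients are linearly independent in $\mathbb C^n$.
\end{defin}

\begin{lemma}\label{l:des}
\begin{itemize}
\item[\rm(a)] If $G\in\mathcal G$ is an affine image of a product of laws on the line with finite variances, then it has removable zeros. In particular, for $n=1$ every $G\in\mathcal G$ has removable zeros.
\item[\rm(b)] For $n\ge2$, the laws with spanning zeros form an open dense subset of $\mathcal G$. This subset contains the uniform law on the vertices of any nondegenerate $n$-simplex.
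\end{itemize}
\end{lemma}

Thus normal laws, uniform laws on boxes, and full factorial designs are in the first class, and simplex designs are in the second. For $n\ge2$, every possible pair $(\mu,V)$ occurs in both classes.

\subsection{Estimators based on the first two moments}

Whenever one of the formulas below is undefined, the estimator is set to zero. If the span of the $n$ leading eigenvectors of $\overline{zz^{\tr}}$ is unique and is the column space of some $M_X$, then this $X$ is the TLS estimator $\hat X_{\tls}$; see \cite{vhv}. For $z^{\tr}=[a^{\tr},b^{\tr}]$, put
\[
\Omega=\I_d+X^{\tr}X,\qquad r=b-X^{\tr}a,\qquad u=(M_X^{\tr}M_X)^{-1}M_X^{\tr}z=a+X\Omega^{-1}r .
\]
Let $g(z;X)$ be the vector with three blocks: $r$, $\vc(ur^{\tr})$, and the coordinates of the traceless part of $\Omega^{-1/2}rr^{\tr}\Omega^{-1/2}$ in a fixed basis of traceless symmetric matrices. The third block is absent for $d=1$. The matrix $-ur^{\tr}$ is the estimating function of \cite{kt}, and $\hat X_{\tls}$ solves $\overline{ur^{\tr}}=0$.

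Expectations \emph{at the center} refer to $X=X_0$ and $z=M_{X_0}x+\tilde z$, with independent $x\sim G_0$ and $\tilde z\sim F_0$. For $p=4$, define at the center
\[
D=-\M\frac{\partial g}{\partial(\vc X)^{\tr}},\qquad \Sigma=\M gg^{\tr},\qquad S_{\tls}=\cov\bigl(\vc(V^{-1}ur^{\tr})\bigr).
\]
The last matrix is the limit covariance in \cite[Theorem 8]{kt}. If $\Sigma$ is nonsingular, put $S_*=(D^{\tr}\Sigma^{-1}D)^{-1}$. The usual one-step estimator of the generalized method of moments \cite{han} is
\begin{equation}\label{onestep}
\vc\hat X_*=\vc\hat X_{\tls}+(\hat D^{\tr}\hat\Sigma^{-1}\hat D)^{-1}\hat D^{\tr}\hat\Sigma^{-1}\,\overline{g(z;\hat X_{\tls})},
\end{equation}
where $\hat D$ and $\hat\Sigma$ are the sample versions of $D$ and $\Sigma$ at $\hat X_{\tls}$.

\begin{lemma}\label{l:mom}
\begin{itemize}
\item[\rm(a)] A law $Q$ with finite second moments satisfies $\int g(z;X)\,dQ=0$ iff, for some $\mu_1$, $V_1$, and $\sigma_1^2$,
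\begin{equation}\label{mom}
\int z\,dQ=M_X\mu_1,\qquad \int zz^{\tr}dQ=M_XV_1M_X^{\tr}+\sigma_1^2\I_k .
\end{equation}
\item[\rm(b)] Let $p=4$. The blocks of $D\vc H$ are $H^{\tr}\mu$, $\vc(VH)$, and $0$. The matrix $\Sigma$ depends on $G_0$ only through $\mu$ and $V$. It is nonsingular if $d=1$ or if $F_0$ has a density.
\item[\rm(c)] Let $F_0=N(0,\sigma^2\I_k)$, $K=\sigma^2(\I_n+X_0X_0^{\tr})^{-1}$, and $J=\mu\mu^{\tr}+\Lambda(\Lambda+K)^{-1}\Lambda$. Then
\[
S_{\tls}=\sigma^2\Omega\otimes(V^{-1}+V^{-1}KV^{-1}),\qquad S_*=\sigma^2\Omega\otimes J^{-1}.
\]
The two matrices coincide if $\mu=0$.
\end{itemize}
\end{lemma}

\subsection{An estimator based on zeros}

Let $\varphi_m(s)=m^{-1}\sum_ie^{\ii s^{\tr}a_i}$ be the empirical characteristic function of the rows of $A$. For $s_1,\dots,s_n\in\R^n$, let $W$ be the $m\times n$ matrix with entries $W_{ij}=e^{\ii s_j^{\tr}a_i}$, and put
\begin{equation}\label{ivdef}
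\hat X(s_1,\dots,s_n)=\re\bigl[(W^{\tr}A)^{-1}W^{\tr}B\bigr].
\end{equation}
Call a tuple of rational points $s_1,\dots,s_n$ \emph{$R$-admissible} if $\|s_j\|<R$ and $|\varphi_m(s_j)|<1/m$ for all $j$, and the least singular value of $m^{-1}W^{\tr}A$ exceeds $1/R$. Take the least positive integer $R$ for which such a tuple exists, and take the first such tuple in a fixed enumeration. The resulting value of \eqref{ivdef} is the estimator $\hat X_{\iv}$. It uses no knowledge of the center or of $p$.

\section{Main results}\label{s:3}

Some statements need one of the following conditions. Both concern the center only.
\begin{itemize}
\item[(ii)] Under $F_0$, the characteristic function of $\tilde a$ has no real zeros.
\item[(iii)] We have $p=4$, and $\Sigma$ is nonsingular.
\end{itemize}
We begin with fewer than four moments.

\begin{thm}\label{t:rate}
Let $2<p<4$ and $\rho_m=m^{-(1-2/p)}$.
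\begin{itemize}
\item[\rm(a)] At every center, $\hat X_{\tls}$ attains the rate $\rho_m$ and no rate that is $o(\rho_m)$.
\item[\rm(b)] Let $G_0$ have removable zeros. If $n=1$, assume also that $\mu=0$. Then for every $\delta>0$ there is $c>0$ such that
\[
\liminf_{m\to\infty}\inf_{\hat X}\sup_{\Theta_m(\delta)}\mathbf P\bigl(\|\hat X-X\|\ge c\rho_m\bigr)\ge\tfrac14 .
\]
\item[\rm(c)] Let $G_0$ have spanning zeros, and assume {\rm(ii)}. Then $\hat X_{\iv}$ attains the rate $m^{-1/2}$.
\end{itemize}
\end{thm}

\begin{rem}
For $n=1$ and $\mu\ne0$, the ratio $\bar b^{\tr}/\bar a$ attains the rate $m^{-1/2}$, so the exception in (b) is needed. The upper bound in (a) is routine and close to \cite{kvh,shk}. The proof of (c) does not use the form of the error covariance matrix. Hence (c) remains true when that matrix is arbitrary and unknown, a setting in which TLS is in general inconsistent.
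\end{rem}

To obtain a limit law, we specify which zeros are used. Given a simple zero $s$ of $\varphi_{G_0}$, consider the rational points at which $|\varphi_m|<1/m$. Let $\hat s$ be the first of them whose distance to $s$ is within $1/m$ of the infimum, and let $\hat s=s$ if there are none. Unlike $\hat X_{\iv}$, estimators that involve $\hat s$ depend on the center. At the center, put
\begin{equation}\label{vy}
v(s)=\M e^{\ii s^{\tr}a}a,\qquad
\kappa(s)=\frac{\M e^{\ii s^{\tr}\tilde a}r}{\M e^{\ii s^{\tr}\tilde a}},\qquad
y(s)=e^{\ii s^{\tr}a}\bigl(r-\kappa(s)\bigr).
\end{equation}

\begin{lemma}\label{l:clt}
Let $2<p\le4$, assume {\rm(ii)}, and let $G_0$ have spanning zeros $s_1,\dots,s_n$. Then $\hat X(\hat s_1,\dots,\hat s_n)$ attains the covariance $\cov(\vc\re(U^{-1}Y))$, where $U$ and $Y$ have rows $v(s_j)^{\tr}$ and $y(s_j)^{\tr}$.
\end{lemma}

With four moments, the same two classes of designs differ in the best possible covariance.

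\begin{thm}\label{t:cov}
Assume {\rm(iii)}.
\begin{itemize}
\item[\rm(a)] The estimators $\hat X_{\tls}$ and $\hat X_*$ attain the covariances $S_{\tls}$ and $S_*$, respectively.
\item[\rm(b)] If $G_0$ has removable zeros, then $\mathcal R(\ell)=\M\ell(N(0,S_*))$ for every loss $\ell$.
\item[\rm(c)] If $F_0$ is normal and $\varphi_{G_0}$ has a simple zero, then some estimator, depending on the center, attains a covariance $S\le S_*$ with $S\ne S_*$. Consequently, $\mathcal R(\ell)<\M\ell(N(0,S_*))$ for $\ell(t)=1-e^{-\|t\|^2/2}$.
\end{itemize}
\end{thm}

\begin{rem}
Part (a) is standard and serves to show that (b) is exact. Part (b) does not follow from \cite{cha}, because the law of a row must be a convolution and not merely satisfy \eqref{mom}. Part (c) shows that this constraint matters. In (c) only the center is normal: the gain is uniform over nearby error laws, which may have dependent components. By (b), no gain of this kind is possible for $n=1$, whatever the shape of the design. This contrasts with the case of errors known to be normal \cite{br}.
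\end{rem}

Finally, the gain can be arbitrarily large.

\begin{cor}\label{c:ex}
Let $n=2$, $p=4$, $F_0=N(0,\sigma^2\I_k)$, and $L,\tau>0$. Consider the uniform laws on the sets
\[
\bigl\{(\pm L\sqrt{2/3},\ \pm\tau\sqrt2)\bigr\}\qquad\text{and}\qquad\bigl\{(-L,\tau),\ (0,-2\tau),\ (L,\tau)\bigr\}.
\]
Both have $\mu=0$ and $V=\mathrm{diag}(2L^2/3,\,2\tau^2)$, and so they have the same $S_{\tls}$. At the rectangle, TLS is locally minimax for every loss. At the triangle, the estimator of Lemma~\ref{l:clt} with $s_1=-s_2=(2\pi/(3L),0)^{\tr}$ attains a covariance
\begin{equation}\label{tri}
S\le(1+\lambda)e^{\lambda}\,\sigma^2\Omega\otimes V^{-1},\qquad \lambda=\frac{4\pi^2\sigma^2}{9L^2}.
\end{equation}
For each entry in the second row of $X$, the limit variance of TLS divided by that of this estimator is at least $(1+K_{22}/(2\tau^2))/((1+\lambda)e^\lambda)$. This ratio tends to infinity as $\tau\to0$.
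\end{cor}

The matrix $\sigma^2\Omega\otimes V^{-1}$ is the limit covariance of $(A_0^{\tr}A)^{-1}A_0^{\tr}B$. For large $L$, therefore, the zeros provide instruments almost as good as the unobserved matrix $A_0$ itself.

\section{Conclusion}\label{s:4}

The limit law in \cite{kt} sees the design only through $\mu$ and $V$. Every nondegenerate pair $(\mu,V)$ is realized by a design with removable zeros. Hence a locally uniform theorem stated in these terms cannot have the rate $m^{-1/2}$ with $p<4$ moments, apart from the case $n=1$, $\mu\ne0$. Under (iii), it cannot have a risk below that of $S_*$. For one regressor these limits apply at every nondegenerate design. For several regressors they fail on an open dense set of designs, under (ii) for the rate and at normal errors for the covariance.

We have not found the exact minimax risk at designs with spanning zeros. The optimal rate also remains open when (ii) fails at such a design, and on the nowhere dense set of designs that belong to neither class. All our lower bounds concern uniform behavior on a small fixed neighborhood. They do not exclude better behavior at a single design and error law.

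\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proof of Lemma~\ref{l:des}}

We start with two facts that are also used later. First, for $\|s\|\le R$,
\begin{equation}\label{lip}
|\varphi_{G'}(s)-\varphi_G(s)|+\|\nabla\varphi_{G'}(s)-\nabla\varphi_G(s)\|\le C(R,G)\,\W_2(G',G).
\end{equation}
Indeed, for a coupling $(x',x)$ the left-hand side is at most $\M(R+1+R\|x\|)\|x'-x\|$.

Second, \emph{a simple zero is stable}. If $s$ is a simple zero of $\varphi$ and $\eta>0$, then every continuous function that is uniformly close enough to $\varphi$ on $\{\|s'-s\|\le\eta\}$ has a zero in this ball. To see this, restrict $\varphi$ to the plane through $s$ with directions $\re\nabla\varphi(s)$ and $\im\nabla\varphi(s)$. The differential of the restriction is an isomorphism onto $\mathbb C$. On a small circle around $s$, therefore, $\varphi$ does not vanish and has winding number $\pm1$. A close function has the same winding number and must vanish in the disc.

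(a) A law on the line with finite variance is a $\W_2$-limit of compactly supported laws $G$. For such $G$, the function $\varphi_G$ is entire and has at most countably many zeros. The law proportional to $e^{tx}G(dx)$ has characteristic function $\varphi_G(s-\ii t)/\varphi_G(-\ii t)$. This has no real zeros for all but countably many $t$, and the law tends to $G$ as $t\to0$. Products and affine images preserve both $\W_2$-convergence and the absence of zeros.

(b) Openness follows from \eqref{lip} and stability. The property of having spanning zeros is invariant under invertible affine maps. So among simplices it suffices to consider the uniform law $G^\triangle$ on the origin and the $n$ coordinate unit vectors. Its characteristic function is $(1+\sum_le^{\ii s^{(l)}})/(n+1)$, where $s^{(l)}$ are the coordinates of $s$.

Let $\omega=e^{2\pi\ii/(n+1)}$. Each permutation $\nu$ of $\{1,\dots,n\}$ gives a zero with $e^{\ii s^{(l)}}=\omega^{\nu(l)}$, and the gradient there is proportional to $(\omega^{\nu(l)})_l$. Two of these coordinates have the nonreal ratio $\omega$, so the zero is simple. Suppose that $h\in\mathbb C^n$ satisfies $\sum_lh_l\omega^{\nu(l)}=0$ for all $\nu$. Transpositions show that all $h_l$ are equal, and then $\sum_l\omega^l=-1$ gives $h=0$. Thus the gradients span $\mathbb C^n$, and we can select spanning zeros $s_1,\dots,s_n$.

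To prove density, let $G\in\mathcal G$ be compactly supported, and let $x\sim G$ and $x'\sim G^\triangle$ be independent. The law of $x+\epsilon x'$ tends to $G$ as $\epsilon\to0$. Its characteristic function vanishes at $s_j/\epsilon$, with gradient $\epsilon\varphi_G(s_j/\epsilon)\nabla\varphi_{G^\triangle}(s_j)$. The functions $t\mapsto\varphi_G(ts_j)$ are entire and not identically zero. Hence these are spanning zeros for all but countably many $\epsilon$. \qed

\section*{Proof of Lemma~\ref{l:mom}}

(a) Let $\mathcal L$ be the column space of $M_X$. Then $M_Xu$ is the orthogonal projection of $z$ on $\mathcal L$, and $\Omega^{-1/2}r$ gives the coordinates of the projection on $\mathcal L^\perp$ in an orthonormal basis. The three blocks of $\int g\,dQ=0$ say that the mean lies in $\mathcal L$, that the second moment matrix is block diagonal for $\mathcal L\oplus\mathcal L^\perp$, and that this matrix is scalar on $\mathcal L^\perp$. This is \eqref{mom}. Note that
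\begin{equation}\label{par}
\mu_1=\int a\,dQ,\qquad \sigma_1^2=\frac1d\int r^{\tr}\Omega^{-1}r\,dQ,\qquad V_1=\int aa^{\tr}dQ-\sigma_1^2\I_n .
\end{equation}
Part (a) also shows that $\M g(z_i;X)=0$ for each row at the true $X$.

(b) Each coordinate of $g$ is a linear or a quadratic form in $z$, and $\M g(\tilde z;X)=0$ for all $X$. Hence $\M g(z;X_0+H)=\M g(M_{X_0}x;X_0+H)$. On the right-hand side, $r=-H^{\tr}x$ and $u=x+O(\|H\|\,\|x\|)$. This gives $D$.

At the center, $r$ and $\tilde u=u-x$ are linear functions of $\tilde z$. So $g$ is affine in $x$, and $\Sigma$ involves only two moments of $G_0$. Suppose that a linear combination of the coordinates of $g$, say
\[
h^{\tr}r+(x+\tilde u)^{\tr}H_1r+r^{\tr}H_2r,\qquad H_2=H_2^{\tr},
\]
vanishes a.s. Its conditional variance given $\tilde z$ is $r^{\tr}H_1^{\tr}\Lambda H_1r$. Since $\Lambda$ and $\cov(r)=\sigma^2\Omega$ are nonsingular, $H_1=0$. If $d=1$, there is no $H_2$, and $h=0$ follows. If $F_0$ has a density, then so does $r$, and $h$ and $H_2$ both vanish.

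(c) Now $u$ and $r$ are independent, and $\cov(\tilde u)=K$. This gives $S_{\tls}$. The third block of $g$ is even in $r$ and the other two are odd. So the third block is uncorrelated with them, and it does not contribute to $S_*$. Put $u_+^{\tr}=[1,u^{\tr}]$. After reordering, the first two blocks are $\vc(u_+r^{\tr})$. The corresponding parts of $\Sigma$ and $D$ are $\sigma^2\Omega\otimes\M u_+u_+^{\tr}$ and $\I_d\otimes\M u_+x^{\tr}$. The best linear predictor of $x$ from $u_+$ is
\[
\hat x=\mu+\Lambda(\Lambda+K)^{-1}(u-\mu),\qquad \M\hat x\hat x^{\tr}=J .
\]
Therefore $S_*=\sigma^2\Omega\otimes J^{-1}$, and
\begin{equation}\label{infl}
S_*D^{\tr}\Sigma^{-1}g=\vc\Psi,\qquad \Psi=J^{-1}\hat xr^{\tr}.
\end{equation}
For $\mu=0$ we have $J^{-1}=V^{-1}(V+K)V^{-1}$. \qed

\section*{A lemma on deconvolution}

Both lower bounds rest on the next lemma. In the absence of zeros, it lets the error law absorb a change of $X$ exactly. Polynomial tails and Fourier division are familiar devices in deconvolution; see \cite{mei}. Put $w(z)=(1+\|z\|)^{k+5}$. For an affine map $\alpha\colon\R^n\to\R^k$, let $\alpha G$ be the image of $G$. Let $\alpha_0x=M_{X_0}x$, and fix any norm on the space of affine maps.

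\begin{lemma}\label{l:dec}
\begin{itemize}
\item[\rm(a)] Arbitrarily $\W_p$-close to $F_0$ there is a positive bounded continuous density $f\in\mathcal F_p$ such that $\varphi_f$ has compact support and
\begin{equation}\label{tail}
f(z-z')\le Cw(z')f(z),\qquad z,z'\in\R^k .
\end{equation}
\item[\rm(b)] Fix such an $f$ and a vector $h$ of real Schwartz functions with $\int h=0$. Suppose that $\varphi_f$ and $\varphi_h$ are supported in $\{\|t\|\le N\}$. Let $G$ be a compactly supported law such that
\begin{equation}\label{nozero}
\varphi_G(M_{X_0}^{\tr}t)\ne0\quad\text{for }\|t\|\le2N,
\end{equation}
and put $q=\alpha_0G*f$. Then for $(\alpha,\vartheta)$ near $(\alpha_0,0)$ there is a probability density $f_{\alpha,\vartheta}$ with
\begin{equation}\label{dec}
\alpha G*f_{\alpha,\vartheta}=q+\vartheta^{\tr}h,\qquad |f_{\alpha,\vartheta}-f|\le C\bigl(\|\alpha-\alpha_0\|+\|\vartheta\|\bigr)f .
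\end{equation}
Moreover, $\W_p(f_{\alpha,\vartheta},f)\to0$ as $(\alpha,\vartheta)\to(\alpha_0,0)$.
\item[\rm(c)] If $G_0$ has removable zeros, then for each $N$ there are compactly supported $G\in\mathcal G$, arbitrarily close to $G_0$, that satisfy \eqref{nozero} and $\mu_G=\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take a nonzero real radial Schwartz function with compactly supported Fourier transform. Convolve its square with $1/w$ and normalize. The result is a positive bounded continuous radial density with finite fourth moments and compactly supported Fourier transform. The function $1/w$ satisfies \eqref{tail}. Convolution with a finite measure preserves \eqref{tail} with the same constant, and rescaling changes only the constant. So we may take for $f$ the convolution of $F_0$ with this density at a small scale.

(b) Let $\chi$ be a smooth even real function that equals $1$ for $\|t\|\le N$ and is supported in $\{\|t\|<2N\}$. The function $\varphi_{\alpha G}(t)$ is jointly smooth in $(\alpha,t)$. For $\alpha$ near $\alpha_0$, it does not vanish on the support of $\chi$. Define a real Schwartz function $\psi_\alpha$ by $\varphi_{\psi_\alpha}=\chi/\varphi_{\alpha G}$. It is Lipschitz in $\alpha$ in every Schwartz seminorm, and hence in the norm $\int w|\psi|$.

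Put $f_{\alpha,\vartheta}=(q+\vartheta^{\tr}h)*\psi_\alpha$. Taking Fourier transforms, we get the identity in \eqref{dec}, $\int f_{\alpha,\vartheta}=1$, and $f=q*\psi_{\alpha_0}$. Thus
\[
f_{\alpha,\vartheta}-f=q*(\psi_\alpha-\psi_{\alpha_0})+(\vartheta^{\tr}h)*\psi_\alpha .
\]
By \eqref{tail} and the compact support of $G$, we have $q\le Cf$. Taking $z'=z$ in \eqref{tail} gives $1/w\le Cf$, so $\|h\|\le Cf$. Also $f*|\psi|\le Cf\int w|\psi|$. These bounds give the inequality in \eqref{dec}, and with it the positivity of $f_{\alpha,\vartheta}$. The last claim follows from the bound $\W_p^p(f',f)\le2^{p-1}\int\|z\|^p|f'-f|\,dz$; see \cite[Theorem 6.15]{vil}.

(c) Take a law close to $G_0$ that satisfies \eqref{nozero}. By \eqref{lip}, its sufficiently close compactly supported approximations also satisfy \eqref{nozero}. A small translation restores the mean and does not change the zeros.
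\end{proof}

We shall apply the lemma with random rows $a_{0i}$, independent of the errors. Suppose that $X$ and $F$ obey the constraints of $\Theta_m(\delta)$ and that $\W_2(G_m,G_0)<\delta$ with probability $1-o(1)$. Conditioning on the rows gives, for any uniformly bounded nonnegative measure of error,
\begin{equation}\label{rand}
\text{risk with random rows}\ \le\ \sup_{\Theta_m(\delta)}\text{risk}+o(1).
\end{equation}

\section*{Proof of Theorem~\ref{t:rate}(a), (b)}

\emph{The upper bound for TLS.} This step also holds for $p=4$. Uniformly over $\Theta_m(\delta)$,
\begin{equation}\label{second}
\overline{zz^{\tr}}=M_XV_{G_m}M_X^{\tr}+\sigma^2\I_k+O_P(\rho_m).
\end{equation}
Indeed, the cross terms have variance $O(1/m)$. To the entries of $\tilde z_i\tilde z_i^{\tr}-\sigma^2\I_k$ we apply the von Bahr--Esseen inequality $\M|\sum\xi_i|^{p/2}\le2\sum\M|\xi_i|^{p/2}$ for independent centered $\xi_i$. For small $\delta$, the nonrandom matrix in \eqref{second} has a uniform gap after its $n$th eigenvalue. Its leading invariant subspace is the column space of $M_X$. The spectral projection is Lipschitz under perturbations that are small relative to the gap, and $X$ is locally a smooth function of this projection. Hence $\hat X_{\tls}-X=O_P(\rho_m)$.

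\emph{Rare jumps.} As in lower bounds for heavy-tailed means \cite{dllo}, we hide part of a moment in a rare event. For a positive semidefinite matrix $\Gamma$, let $\zeta_\Gamma$ be drawn from $N(0,2m\Gamma)$ with probability $1/(2m)$, and let it be zero otherwise. It is centered, and
\begin{equation}\label{jump}
\cov(\zeta_\Gamma)=\Gamma,\qquad \bigl(\M\|\zeta_\Gamma\|^p\bigr)^{1/p}\le C\bigl(\|\Gamma\|/\rho_m\bigr)^{1/2}.
\end{equation}
With probability at least $1/2$, all of $m$ independent copies are zero. Below, $\delta>0$ is fixed and $\epsilon=2c\rho_m$, where $c$ is small.

\emph{The lower bound for TLS.} Let $X=X_0$ and $G_m\to G_0$. Take a unit vector $z_*$ at which the value $u_*r_*^{\tr}$ of $ur^{\tr}$ is nonzero. To an error with law $F_0$, add independent vectors $N(0,\epsilon z_*z_*^{\tr})$ and $\zeta_\Gamma$ with $\Gamma=\epsilon(\I_k-z_*z_*^{\tr})$. The new law is in $\mathcal F_p$. By \eqref{jump}, it is within $\delta$ of $F_0$ for small $c$ and large $m$.

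Under $F_0$, the Marcinkiewicz--Zygmund law gives $\overline{\tilde z\tilde z^{\tr}}=\sigma^2\I_k+o_P(\rho_m)$. All cross terms are $O_P(m^{-1/2})=o_P(\rho_m)$. So, on the event that no jump occurs,
\[
\overline{zz^{\tr}}=M_{X_0}V_{G_m}M_{X_0}^{\tr}+\sigma^2\I_k+\epsilon z_*z_*^{\tr}+o_P(\rho_m).
\]
Then $\overline{ur^{\tr}}$ equals $\epsilon u_*r_*^{\tr}+o_P(\rho_m)$ at $X_0$, whereas it vanishes at $\hat X_{\tls}$. It is Lipschitz near $X_0$ with constant $C\|\overline{zz^{\tr}}\|$. Hence $\|\hat X_{\tls}-X_0\|\ge\epsilon/C$ with probability at least $1/2-o(1)$. This proves (a).

\emph{The lower bound for all estimators.} By Lemma~\ref{l:dec}, choose $f$ with $\W_p(f,F_0)<\delta/3$. Then choose a compactly supported $G$ with $\W_2(G,G_0)<\delta/2$, $\mu_G=\mu$, and \eqref{nozero}. The assumptions of (b) provide $H$ with $\|H\|=1$ and $H^{\tr}\mu=0$. Put $X_1=X_0+\epsilon H$ and $\alpha_1x=M_{X_1}x$. For large $m$, Lemma~\ref{l:dec}(b) with $h=0$ gives a density $f_1$ such that
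\begin{equation}\label{same}
\alpha_1G*f_1=\alpha_0G*f,\qquad \W_p(f_1,f)<\delta/3 .
\end{equation}
Compare the moments of the two sides. Since $M_{X_1}\mu=M_{X_0}\mu$, the density $f_1$ is centered. Its covariance matrix is that of $f$ plus
\[
\Delta=M_{X_0}\Lambda_GM_{X_0}^{\tr}-M_{X_1}\Lambda_GM_{X_1}^{\tr},\qquad\|\Delta\|\le C\epsilon .
\]
Let $F_1$ be the convolution of $f_1$ with the law of $\zeta_\Gamma$, where $\Gamma=\|\Delta\|\I_k-\Delta$. Then $F_1\in\mathcal F_p$, and by \eqref{jump} we have $\W_p(F_1,F_0)<\delta$ for small $c$.

Draw the rows $a_{0i}$ independently from $G$. By \eqref{same}, the samples under $(X_0,f)$ and $(X_1,F_1)$ can be coupled so that they coincide unless a jump occurs. Their laws $\mathbf P_0$ and $\mathbf P_1$ are thus within $1/2$ in total variation. Since $\|X_1-X_0\|=\epsilon$, every estimator satisfies
\[
\mathbf P_0\bigl(\|\hat X-X_0\|\ge\epsilon/2\bigr)+\mathbf P_1\bigl(\|\hat X-X_1\|\ge\epsilon/2\bigr)\ge\tfrac12 .
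\]
As $\W_2(G_m,G)\to0$ a.s., part (b) follows from \eqref{rand}. \qed

\section*{Proof of Theorem~\ref{t:rate}(c)}

We allow $2<p\le4$. All bounds are uniform over $\Theta_m(\delta)$ with $\delta\le1$, and $r_i=\tilde b_i-X^{\tr}\tilde a_i$.

\emph{Step 1: empirical processes.} Let $\xi_i$ be either $1$ or a fixed coordinate of $r_i$. Put
\[
\nu_m(s)=\frac1{\sqrt m}\sum_{i=1}^m\bigl(\xi_ie^{\ii s^{\tr}a_i}-\M\xi_ie^{\ii s^{\tr}a_i}\bigr),\qquad \gamma=\frac{p-2}2\in(0,1].
\]
We claim that, for all $s$ and $\eta>0$,
\begin{equation}\label{emp}
\M|\nu_m(s)|^2\le C,\qquad \M\sup_{\|s'-s\|\le\eta}|\nu_m(s')-\nu_m(s)|\le C\eta^\gamma .
\end{equation}
The first bound is immediate. For the second, symmetrize with random signs and use $|e^{\ii t}-e^{\ii t'}|\le2|t-t'|^\gamma$. Given the data, the real and imaginary parts of the symmetrized process are sub-Gaussian for the metric $2L_m\|s-s'\|^\gamma$, where $L_m^2=\overline{\xi^2\|a\|^{2\gamma}}$. Dudley's entropy bound \cite[Corollary 2.2.8]{vw} on a ball in $\R^n$ gives $CL_m\eta^\gamma$. Finally, $\M L_m^2\le C$, because $2+2\gamma=p$ and $2\gamma\le2$.

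At a fixed point, $\nabla\varphi_m$ has variance $O(1/m)$. It is Lipschitz with constant $\overline{\|a\|^2}$, whose expectation is bounded. So $\nabla\varphi_m-\M\nabla\varphi_m$ tends to zero in probability, uniformly on balls. Let $\varphi_0$ be the characteristic function of $a$ at the center. The function $\M\varphi_m$ is the characteristic function of a law within $\W_2$-distance $2\delta$ of the law of $a$ at the center. By \eqref{lip} and \eqref{emp},
\begin{equation}\label{close}
\sup_{\|s\|\le R}\bigl(|\varphi_m-\varphi_0|+\|\nabla\varphi_m-\nabla\varphi_0\|\bigr)\le C(R)\delta+o_P(1).
\end{equation}

\emph{Step 2: admissible tuples exist.} By (ii), the spanning zeros $s_1,\dots,s_n$ of $G_0$ are simple zeros of $\varphi_0$ with independent gradients. Choose $\eta>0$ and an integer $R_0>\eta+\max_j\|s_j\|$ with the following property: whenever $\|s_j'-s_j\|\le\eta$ for all $j$, the matrix with rows $\nabla\varphi_0(s_j')^{\tr}$ has least singular value greater than $2/R_0$.

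For small $\delta$, stability and \eqref{close} show that, with probability tending to one, $\varphi_m$ has a zero $s_j'$ within $\eta$ of each $s_j$. The rows of the corresponding matrix $m^{-1}W^{\tr}A$ are $-\ii\nabla\varphi_m(s_j')^{\tr}$. By \eqref{close} again, close rational approximations of these zeros form an $R_0$-admissible tuple. On this event the tuple used by $\hat X_{\iv}$ is $R_0$-admissible too.

\emph{Step 3: every admissible tuple gives valid instruments.} By (ii) and \eqref{lip}, we can decrease $\delta$ so that $|\M e^{\ii s^{\tr}\tilde a_1}|$ is bounded away from zero for $\|s\|\le R_0$. Define $\kappa(s)$ as in \eqref{vy}, but with the actual $X$ and $F$. It is bounded on this ball. For every row, $y_i(s)=e^{\ii s^{\tr}a_i}(r_i-\kappa(s))$ satisfies
\[
\M y_i(s)=e^{\ii s^{\tr}a_{0i}}\M e^{\ii s^{\tr}\tilde a_i}\bigl(r_i-\kappa(s)\bigr)=0 .
\]
So each coordinate of $\sqrt m\,\bar y(s)$ is a combination of two processes $\nu_m(s)$ with bounded coefficients. By \eqref{emp}, $\sup_{\|s\|\le R_0}\|\bar y(s)\|=O_P(m^{-1/2})$. Now
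\begin{equation}\label{key}
\frac1m\sum_{i=1}^me^{\ii s^{\tr}a_i}r_i=\bar y(s)+\kappa(s)\varphi_m(s).
\end{equation}
At the selected points the last term is $O(1/m)$. Hence $m^{-1}W^{\tr}(B-AX)=O_P(m^{-1/2})$. Since $\|(m^{-1}W^{\tr}A)^{-1}\|<R_0$,
\[
\hat X_{\iv}-X=\re\bigl[(W^{\tr}A)^{-1}W^{\tr}(B-AX)\bigr]=O_P(m^{-1/2}).
\]
This proves (c). \qed

\section*{Proof of Lemma~\ref{l:clt}}

Let $\theta_m\to\theta_0$. We use the following form of Lindeberg's theorem. Let continuous real vector functions $\psi_m(x,\tilde z)$ converge locally uniformly to $\psi$. Suppose that they are centered under $F_m$ for each $x$, and that
\[
\|\psi_m\|^2\le C(1+\|x\|^2)(1+\|\tilde z\|^2)+C\|\tilde z\|^p .
\]
Wasserstein convergence makes the right-hand side uniformly integrable under $G_m\otimes F_m$. This gives the Lindeberg condition and the weak law for the products. Thus, with the limit expectations taken at the center,
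\begin{equation}\label{lind}
\frac1{\sqrt m}\sum_{i=1}^m\psi_m(a_{0i},\tilde z_i)\stackrel{\rm d}{\longrightarrow}N(0,\M\psi\psi^{\tr}),\qquad
\overline{\psi_m\psi_m^{\tr}}\stackrel{\rm P}{\longrightarrow}\M\psi\psi^{\tr}.
\end{equation}

Let $s$ be any simple zero of $\varphi_{G_0}$. By stability and \eqref{close}, $\hat s\to s$ in probability, and $|\varphi_m(\hat s)|<1/m$ with probability tending to one. The functions $\kappa$ computed under $\theta_m$ converge locally uniformly to the continuous function in \eqref{vy}. Therefore \eqref{emp}, \eqref{close}, and \eqref{key} give
\begin{equation}\label{exp}
\frac1{\sqrt m}\sum_{i=1}^me^{\ii\hat s^{\tr}a_i}r_i=\sqrt m\,\bar y(s)+o_P(1),\qquad
\frac1m\sum_{i=1}^me^{\ii\hat s^{\tr}a_i}a_i\stackrel{\rm P}{\longrightarrow}v(s).
\end{equation}
Applied to $s_1,\dots,s_n$, this yields
\[
\sqrt m\bigl(\hat X(\hat s_1,\dots,\hat s_n)-X_m\bigr)=\re\bigl(U^{-1}\sqrt m\,\bar Y\bigr)+o_P(1).
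\]
It remains to apply \eqref{lind}. \qed

\section*{Proof of Theorem~\ref{t:cov}(a)}

Let $\theta_m\to\theta_0$. By \eqref{second} with $p=4$, we have $\hat X_{\tls}-X_m=O_P(m^{-1/2})$. The average of $g(z_i;X)$ is a smooth function of $X$, $\bar z$, and $\overline{zz^{\tr}}$. Hence $\hat D\to D$ in probability, and
\begin{equation}\label{tay}
\overline{g(z;\hat X_{\tls})}=\overline{g(z;X_m)}-D\vc(\hat X_{\tls}-X_m)+o_P(m^{-1/2}).
\end{equation}
Relations \eqref{lind} apply to $g(z_i;X_m)$. Uniform integrability gives $\max_i\|a_{0i}\|^2=o(m)$, so $\overline{\|z\|^4}=o_P(m)$. With probability tending to one,
\[
\overline{\|g(z;\hat X_{\tls})-g(z;X_m)\|^2}\le C\|\hat X_{\tls}-X_m\|^2\bigl(1+\overline{\|z\|^4}\bigr)=o_P(1).
\]
Thus $\hat\Sigma\to\Sigma$ in probability. The second block on the left of \eqref{tay} is zero, which gives the claim for TLS. Substituting \eqref{tay} into \eqref{onestep}, we get
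\begin{equation}\label{star}
\sqrt m\vc(\hat X_*-X_m)=S_*D^{\tr}\Sigma^{-1}\sqrt m\,\overline{g(z;X_m)}+o_P(1),
\end{equation}
and the limit is $N(0,S_*)$. \qed

\section*{Proof of Theorem~\ref{t:cov}(b)}

In view of (a), only the lower bound is needed. Fix $\delta>0$. We construct a parametric submodel whose Fisher information is arbitrarily close to $S_*^{-1}$. The objects $f$, $h$, and $G$ are chosen in this order. Write $g_0=g(\cdot;X_0)$.

\emph{Step 1: the error density.} Take $f$ from Lemma~\ref{l:dec}(a) with $\W_4(f,F_0)<\delta/2$, and put $q_0=\alpha_0G_0*f$. The matrix $\Sigma_f=\int g_0g_0^{\tr}q_0$ is a polynomial in the moments of $f$ up to order four. So we can make it arbitrarily close to $\Sigma$. The density $q_0$ is positive and continuous, and $1/q_0\le Cw$ by \eqref{tail}.

\emph{Step 2: the perturbation.} Let $\mathcal H=L^2(dz/q_0)$. The Schwartz space embeds continuously and densely in $\mathcal H$. Consequently, real Schwartz functions with compactly supported Fourier transforms are dense in $\mathcal H$. The coordinates of $h_0=\Sigma_f^{-1}g_0q_0$ lie in $\mathcal H$, and
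\[
\int h_0=0,\qquad \int g_0h_0^{\tr}=\I,\qquad \int\frac{h_0h_0^{\tr}}{q_0}=\Sigma_f^{-1}.
\]
By the Cauchy--Schwarz inequality, all three integrals are continuous in $h_0$ for the norm of $\mathcal H$. Approximate $h_0$ by functions from the dense class. Subtract small multiples of one fixed such function with integral $1$, and multiply by a matrix close to $\I$. We obtain a real Schwartz vector $h$ with compactly supported Fourier transform such that
\[
\int h=0,\qquad \int g_0h^{\tr}=\I,
\]
and $\int hh^{\tr}/q_0$ is arbitrarily close to $\Sigma_f^{-1}$.

\emph{Step 3: the design.} Fix $N$ so that $\{\|t\|\le N\}$ contains the supports of $\varphi_f$ and $\varphi_h$. Take $G$ from Lemma~\ref{l:dec}(c) with $\W_2(G,G_0)<\delta/2$, and put $q=\alpha_0G*f$. As $G\to G_0$, we have $q\to q_0$ pointwise. By \eqref{tail}, $1/q\le Cw/q(0)$ with $C$ independent of $G$. Dominated convergence gives $\int hh^{\tr}/q\to\int hh^{\tr}/q_0$. Let $D_G$ be the matrix $D$ computed with $G$ in place of $G_0$. By Lemma~\ref{l:mom}(b), it does not depend on the error law and tends to $D$. Altogether,
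\[
\mathcal I=D_G^{\tr}\Bigl(\int\frac{hh^{\tr}}q\Bigr)D_G
\]
can be made arbitrarily close to $S_*^{-1}$, and in particular nonsingular.

\emph{Step 4: the submodel.} For $X$ near $X_0$, put
\[
\vartheta(X)=-\Bigl(\int g(z;X)h^{\tr}dz\Bigr)^{-1}\int g(z;X)q\,dz,\qquad q_X=q+\vartheta(X)^{\tr}h .
\]
The function $\vartheta$ is smooth, vanishes at $X_0$, and has derivative $D_G$ there. Since $h/q$ is bounded, the $q_X$ are probability densities. They form a family that is differentiable in quadratic mean at $X_0$, with score $D_G^{\tr}h/q$ and information $\mathcal I$.

We check that this family lies in our model. By construction, $\int g(z;X)q_X\,dz=0$. So $q_X$ satisfies \eqref{mom} with some $\mu_1$, $V_1$, $\sigma_1^2$. By \eqref{par} these are continuous in $X$, and at $X_0$ they equal $\mu_G$, $V_G$, and the variance parameter of $f$. The map
\[
T_Xx=\mu_1+(V_1-\mu_1\mu_1^{\tr})^{1/2}\Lambda_G^{-1/2}(x-\mu_G)
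\]
sends $G$ to a law with moments $\mu_1$ and $V_1$. It tends to the identity as $X\to X_0$. Put $\alpha_X=M_XT_X$ and $f_X=f_{\alpha_X,\vartheta(X)}$. By Lemma~\ref{l:dec}(b),
\[
\alpha_XG*f_X=q_X .
\]
Comparison with \eqref{mom} shows that $f_X$ has zero mean and covariance matrix $\sigma_1^2\I_k$. Thus $f_X\in\mathcal F_4$ and $\W_4(f_X,F_0)<\delta$ for $X$ near $X_0$.

Draw $x_i$ independently from $G$, put $a_{0i}=T_Xx_i$, and let the errors have density $f_X$. The rows $z_i$ are then i.i.d. with density $q_X$. Since $G$ has compact support, $\W_2(G_m,G_0)<\delta$ with probability tending to one, uniformly for $X$ near $X_0$.

The local asymptotic minimax theorem \cite[Theorem 8.11]{vdv} applies to any family that is differentiable in quadratic mean with nonsingular information $\mathcal I$. For every sequence of estimators and every neighborhood of $X_0$, it bounds the lower limit of the maximal risk from below by $\M\ell(N(0,\mathcal I^{-1}))$. By \eqref{rand}, the same bound holds over $\Theta_m(\delta)$. Now let $\mathcal I\to S_*^{-1}$. \qed

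\section*{Proof of Theorem~\ref{t:cov}(c)}

Condition (ii) holds for normal errors. Let $s$ be a simple zero, and write $v=v(s)\ne0$ and $y=y(s)$. Consider the statistic
\[
Z_m=\frac1{\sqrt m}\sum_{i=1}^me^{\ii\hat s^{\tr}a_i}\bigl(b_i-\hat X_*^{\tr}a_i\bigr).
\]
Let $\theta_m\to\theta_0$. By \eqref{infl}, \eqref{lind}, \eqref{exp}, and \eqref{star}, the triple $(\sqrt m(\hat X_*-X_m),\re Z_m,\im Z_m)$ has a centered Gaussian limit. Its covariance is that of $(\Psi,\re Z,\im Z)$, where $Z=y-\Psi^{\tr}v$. We show that $\Psi$ and $Z$ are correlated.

At the center, $u$ and $r$ are independent, and $a=u-X_0\Omega^{-1}r$. Thus $e^{\ii s^{\tr}a}=e^{\ii s^{\tr}u}e^{\ii t^{\tr}r}$ with $t=-\Omega^{-1}X_0^{\tr}s$. Put $\beta=\M e^{\ii t^{\tr}r}$. Since $\varphi_{G_0}(s)=0$, we have $\M e^{\ii s^{\tr}u}=0$. Therefore
\[
v=\beta\M ue^{\ii s^{\tr}u},\qquad \beta\M\hat xe^{\ii s^{\tr}u}=\Lambda(\Lambda+K)^{-1}v .
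\]
Also $\kappa(s)=\beta^{-1}\M re^{\ii t^{\tr}r}$. Differentiating the normal characteristic function of $r$ twice gives $\M e^{\ii t^{\tr}r}r^{\tr}(r-\kappa(s))=\beta\M\|r\|^2$. It follows that
\[
\M\Psi y=\bigl(\M\|r\|^2\bigr)J^{-1}\Lambda(\Lambda+K)^{-1}v,\qquad \M\Psi\Psi^{\tr}=\bigl(\M\|r\|^2\bigr)J^{-1},
\]
and so
\[
\M\Psi Z=-\bigl(\M\|r\|^2\bigr)J^{-1}K(\Lambda+K)^{-1}v\ne0 .
\]
Hence the best linear predictor $P_1\re Z+P_2\im Z$ of $\vc\Psi$ is nonzero. The estimator
\[
\vc\hat X_*-m^{-1/2}\bigl(P_1\re Z_m+P_2\im Z_m\bigr)
\]
attains the residual covariance $S$, and $S\le S_*$, $S\ne S_*$. For the stated loss, $\M\ell(N(0,S))=1-\det(\I+S)^{-1/2}$, which is strictly increasing in $S$. \qed

\section*{Proof of Corollary~\ref{c:ex}}

The law on the rectangle is a product. The claim about it follows from Lemmas~\ref{l:des}(a) and \ref{l:mom}(b), (c) and Theorem~\ref{t:cov}(a), (b).

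For the triangle, write $s=s_1$, so that $\lambda=\sigma^2\|s\|^2$. At the three vertices, $e^{\ii s^{\tr}x}$ takes the three cube roots of unity. Hence $\varphi_{G_0}(s)=\varphi_{G_0}(2s)=0$, and
\[
v(s)=e^{-\lambda/2}\bigl(\ii L/\sqrt3,\ -\tau\bigr)^{\tr},\qquad \kappa(s)=-\ii\sigma^2X_0^{\tr}s .
\]
In particular, $s$ and $-s$ are spanning zeros. With $y=y(s)$, the matrix $U^{-1}Y$ is real and has rows
\[
\frac{\sqrt3\,e^{\lambda/2}}L\im y^{\tr},\qquad -\frac{e^{\lambda/2}}\tau\re y^{\tr}.
\]
The expectation $\M yy^{\tr}$ contains the factor $\varphi_{G_0}(2s)$ and is zero. With $y^*$ denoting the conjugate transpose,
\[
\M yy^*=\Xi:=\sigma^2\Omega+\sigma^4X_0^{\tr}ss^{\tr}X_0\le(1+\lambda)\sigma^2\Omega .
\]
The matrix $\Xi$ is real. So $\re y$ and $\im y$ are uncorrelated, and each has covariance $\Xi/2$. Lemma~\ref{l:clt} gives $S=e^\lambda\,\Xi\otimes V^{-1}$, and \eqref{tri} follows. The bound on the ratio of variances follows from Lemma~\ref{l:mom}(c). \qed

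\begin{thebibliography}{99}
\bibitem{bm} Ben-Moshe, D.: Identification of linear regressions with errors in all variables. Econom. Theory \textbf{37} (2021). arXiv:1404.1473
\bibitem{br} Bickel, P.J., Ritov, Y.: Efficient estimation in the errors in variables model. Ann. Stat. \textbf{15}, 513--540 (1987)
\bibitem{cha} Chamberlain, G.: Asymptotic efficiency in estimation with conditional moment restrictions. J. Econom. \textbf{34}, 305--334 (1987)
\bibitem{dllo} Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Stat. \textbf{44}, 2695--2725 (2016)
\bibitem{gal} Gallo, P.P.: Properties of Estimators in Errors-in-Variables Models. PhD thesis, University of North Carolina at Chapel Hill (1982)
\bibitem{gll} Gassiat, \'E., Le Corff, S., Leh\'ericy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Stat. \textbf{50} (2022). arXiv:2006.14226
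\bibitem{gle} Gleser, L.J.: Estimation in a multivariate ``errors in variables'' regression model: large sample results. Ann. Stat. \textbf{9}, 24--44 (1981)
\bibitem{han} Hansen, L.P.: Large sample properties of generalized method of moments estimators. Econometrica \textbf{50}, 1029--1054 (1982)
\bibitem{kt} Kukush, A., Tsaregorodtsev, Ya.: Asymptotic normality of total least squares estimator in a multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl. \textbf{3}, 47--57 (2016)
\bibitem{kvh} Kukush, A., Van Huffel, S.: Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$. Metrika \textbf{59}, 75--97 (2004)
\bibitem{kut} Kutlu, M.: On a denseness result for quasi-infinitely divisible distributions. arXiv:2103.05393 (2021)
\bibitem{lps} Lindner, A., Pan, L., Sato, K.: On quasi-infinitely divisible distributions. Trans. Am. Math. Soc. \textbf{370}, 8483--8520 (2018)
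\bibitem{mei} Meister, A.: Deconvolution Problems in Nonparametric Statistics. Springer (2009)
\bibitem{nbp} Nghiem, L.H., Byrd, M.C., Potgieter, C.J.: Estimation in linear errors-in-variables models with unknown error distribution. Biometrika \textbf{107} (2020). arXiv:1812.00492
\bibitem{nus} Nussbaum, M.: An asymptotic minimax risk bound for estimation of a linear functional relationship. J. Multivar. Anal. \textbf{14}, 300--314 (1984)
\bibitem{shk} Shklyar, S.: Consistency of the total least squares estimator in the linear errors-in-variables regression. Mod. Stoch. Theory Appl. \textbf{5} (2018). arXiv:1810.09667
\bibitem{vdv} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
\bibitem{vw} van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
\bibitem{vhv} Van Huffel, S., Vandewalle, J.: The Total Least Squares Problem: Computational Aspects and Analysis. SIAM (1991)
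\bibitem{vil} Villani, C.: Optimal Transport: Old and New. Springer (2009)
\bibitem{xia} Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V.D., Bi, Y.: Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852 (2026)
\end{thebibliography}

\end{document}
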